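# The Shell–Core Geometry of Grokking on Every Finite Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Grokking is often explained by a picture of parameter space. Networks that only memorize lie on an outer shell, generalizing networks form a core of smaller norm, and weight decay carries the parameters inward. Scaling laws for the delay take this picture as a premise. We prove it for ReLU networks with a token embedding, of any fixed depth $k$ and unrestricted width, fitted to $N$ random entries of the multiplication table of a group of order $n$. Up to logarithmic factors and the training tolerance, the worst true loss among fitting networks of norm at most $\rho$ is $\rho^k\sqrt n/N$. We then show that every finite group has a generalizing network polynomially inside the resulting radius, provided that $N\ge n^{2-c}$ for a constant $c>0$. For abelian and symmetric groups the core appears at $N=\tilde\Theta(n^{3/2})$. The core disappears if $N=o(n^{3/2})$, or if the embedding is removed and $N=o(n^2)$. In both cases, every network has a twin of essentially the same norm that has identical training logits and fails on almost all held-out pairs.

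## 1 Introduction

A network trained on part of a group's multiplication table can fit that part long before it predicts the rest (Power et al., 2022). The weight norm usually falls in between, and several accounts make it responsible for the transition (Liu et al., 2023; Varma et al., 2023; Truong et al., 2026).

Luo et al. (2026) give this idea a geometric form. For a ReLU network with token embeddings, trained on $S_5$ and $\mathbb Z_{127}$, they describe an initialization shell, a memorization shell inside it, and a generalization core at the center. They model the delay as the first-passage time of the norm from one radius to the next. The nested configuration enters as a prior supported by experiments, and the dependence of the radii on the task is left open.

Crossing a sphere guarantees generalization only if *every* fitting network inside it generalizes. Comparing one generalizing circuit with one lookup table cannot establish this. Neither can the standard bounds based on products of layer norms, which are vacuous on these tasks (Section 5.2). We determine when such a sphere exists and how large it is.

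Section 3 states the main theorem, and Section 4 presents the results behind it. Section 5 evaluates it on families of groups and compares it with the literature. The longer proofs are in the appendix. Our contributions are as follows.

1. **Sharp Radius–Loss Law.** We determine the worst true loss of a fitting network as a function of its norm, at every depth, up to logarithmic factors.

2. **A Core for Every Finite Group.** We build small-norm generalizing networks from induced representations, and prove that every finite group has representations small enough to give a polynomial gap.

3. **Necessity of the Embedding.** Without a linear embedding layer, the two radii are within a constant factor of each other, for every group and every fixed depth.

## 2 Notations

**Data and Network.** Let $\Gamma$ be a group of order $n$. The label of $(a,b)\in\Gamma^2$ is $ab$. The training set $S$ is a uniformly random set of $N$ pairs, where $n\le N\le n^2/2$. With $\sigma$ the ReLU, a network of depth $k\ge3$ computes
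$$h_1=(E_a,E'_b),\qquad h_l=\sigma(W_lh_{l-1}+\beta_l)\quad(1<l<k),\qquad f_\theta(a,b)=W_kh_{k-1}+\beta_k\in\mathbb R^\Gamma .$$
Here $E,E'\in\mathbb R^{d\times n}$, and $\|\theta\|^2$ is the sum of the squares of all weights and biases. The architecture of Luo et al. is the case $k=3$. Widths are unrestricted. Our constructions need width $O(n)$.

**Losses and Solution Sets.** Let $\ell_\theta(a,b)$ be the cross-entropy loss. Its mean over $S$ is $\widehat L(\theta)$, and its mean over $\Gamma^2$ is $L(\theta)$. The fraction of misclassified pairs is $\mathrm{err}(\theta)\le L(\theta)/\log 2$. Fix $0<\epsilon\le1/24$ and put
$$M=\{\widehat L\le\epsilon\},\qquad G=\{L\le3\epsilon\},\qquad \rho_G=\inf_{M\cap G}\|\theta\|,\qquad \rho_M=\inf_{M\setminus G}\|\theta\| .$$
A ball with radius strictly between $\rho_G$ and a larger $\rho_M$ is a *core*: it contains fitting networks, and all of them generalize. Luo et al. use the same symbols for mean hitting radii of Adam. Ours do not depend on an optimizer.

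**Group Parameters.** Let $K\neq1$ be a normal subgroup, and let $\vartheta$ be an irreducible character of a subgroup $H$. The pair $(H,\vartheta)$ *detects* $K$ if $K\not\subseteq\ker\vartheta$. This is automatic when $K\not\subseteq H$. Define
$$\kappa=\max_K\ \min_{(H,\vartheta)\text{ detects }K}[\Gamma:H]\,\vartheta(1)^{k-1},\qquad D=\max_K\ \min_{(\Gamma,\vartheta)\text{ detects }K}\vartheta(1).$$
A pair detects $K$ exactly when its induced representation is nontrivial on $K$. Hence $D\le\kappa$.

**Conventions.** Constants $C$ depend only on $k$ and $\epsilon$, and $n$ exceeds such a constant. A tilde hides powers of $\log n$. We set $\bar\rho^{\,k}=n\sqrt\kappa\,\log^{c}n$, with $c=c(k)$ large enough for Theorem 3.

## 3 Shell–Core Configuration

**Theorem 1 (Shell–Core Theorem).** *For each $k\ge3$ there is $\delta>0$ such that every finite group satisfies $\kappa\le n^{1-\delta}$ and, with probability at least $1-1/n$,*
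$$n\le\rho_G^k\le\tilde O(n\sqrt\kappa),\qquad \frac{N}{C\sqrt n\log^3n}\le\rho_M^k\le\frac{CN}{\sqrt n}+\tilde O(n\sqrt\kappa).$$
*In particular, if $N\ge n^{2-\delta/4}$, then $\rho_M^k=\tilde\Theta(N/\sqrt n)$ and $\rho_M/\rho_G\ge n^{\delta/(5k)}$.*

The bounds on $\rho_M$, $\rho_G$ and $\kappa$ follow from Theorems 2, 3 and 4, respectively.

**Remark 1.** Take $k=3$, a cyclic or symmetric group, and a constant fraction of the table. Then
$$\rho_G=\tilde\Theta(n^{1/3}),\qquad \rho_M=\tilde\Theta(n^{1/2}),\qquad \rho_M\le C\sqrt n .$$
Standard Gaussian embeddings alone have norm about $\sqrt{2nd}$. For large $d$, this gives three radii in the order proposed by Luo et al.

## 4 Radius and Solution Transition Analysis

### 4.1 Memorization Radius

**Theorem 2 (Scaling Law of the Worst-Case Loss).**

*(a) With probability at least $1-1/n$, every network with $\|\theta\|\le n$ satisfies*
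$$L(\theta)\le2\widehat L(\theta)+C\max(1,\|\theta\|)^k\,\frac{\sqrt n\,\log^3n}{N}.$$

*(b) Let $\rho\ge2\bar\rho$ and $z=\rho^k\sqrt n/N$. For every $S$ there are $\theta,\theta'\in M$ of norm at most $\rho$ with*
$$L(\theta)\ge z/C,\qquad \mathrm{err}(\theta')\ge\min(1,z/\log^3n)/C .$$

Part (a) is proved in Appendices A.1 and A.2, and part (b) in Appendix A.6.

**Remark 2.** In part (a), the embedding is split into a rank-$r$ part and a remainder. The first has about $nr$ parameters. The second has operator norm at most $\rho/\sqrt r$, which reduces the complexity of the rest of the network from $\rho^{2k}$ to $\rho^{2k}/r$. The best $r$ gives $\rho^k\sqrt n$.

The networks in part (b) consist of a generalizing network and a *detector*. The detector vanishes on the training set and corrupts two logits elsewhere. It stores which pairs were seen, and none of their labels.

### 4.2 Generalization Radius

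**Theorem 3 (Scaling Law of the Generalization Radius).**

*(a) There is a network $\theta^\circ$ with $\|\theta^\circ\|\le\bar\rho$, loss at most $n^{-2}$ on every pair, and logits bounded by $C\log^3n$. Its widths are $\tilde O(\kappa)$.*

*(b) Every $\theta\in G$ has $\|\theta\|^k\ge n$. If $k=3$, then $\|\theta\|^3\ge n\sqrt D$.*

The proofs are in Appendices A.3 and A.4. Since $N\le n^2$, a gap requires $\kappa$ to be polynomially smaller than $n$. The general bound $\vartheta(1)\le\sqrt n$ does not give this, even at depth three, so we induce from subgroups.

**Theorem 4 (Small Induced Representations).** *There is $\delta=\delta(k)>0$ such that $\kappa\le n^{1-\delta}$ for every nontrivial finite group.*

The proof, in Appendix A.5, is the only place where the classification of finite simple groups is used.

**Remark 3.** The gap depends on the structure of the table. For a uniformly random table, with probability tending to one, every $\theta\in G$ has $\|\theta\|^k\ge n^{3/2}/(C\log n)$. See Appendix A.2.

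### 4.3 Collapse of the Core

A *plain* network of depth $k\ge2$ replaces the embedding by a ReLU layer on the one-hot inputs, so that $h_1=\sigma(U_a+U'_b+\beta_1)$.

**Theorem 5 (Memorizing Twins).** *Let $0<\zeta<1$ and $n\ge8/\zeta$. For every $S$ and every $\theta\ne0$, there is a network $\theta'$ of the same type and depth with the same logits on $S$. It misclassifies all but at most $\zeta n^2$ of the pairs outside $S$, and*
$$\|\theta'\|^2\le\bigl(1+C_\zeta\,u^{2/k}\bigr)\|\theta\|^2,\qquad u=\begin{cases}N/n^{3/2}&\text{with an embedding,}\\ \sqrt N/n&\text{for a plain network.}\end{cases}$$

The proof is in Appendix A.7. With $\zeta=1/10$, the twin of any $\theta\in M$ lies in $M\setminus G$. Thus $\rho_M\le(1+o(1))\rho_G$ when $u\to0$. Plain networks satisfy $\rho_M\le C\rho_G$ for all $N$.

### 4.4 Solution Transition

Theorem 2(a) holds for all networks at once, so it applies along any training trajectory.

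**Corollary 6 (Hitting Times and Weight Decay).** *On the event of Theorem 2(a), the following hold.*

*(a) Any trajectory $(\theta_t)$ lies in $G$ at every time when $\theta_t\in M$ and $\|\theta_t\|^k\le N/(C\sqrt n\log^3n)$.*

*(b) Let $J=\widehat L+\frac\lambda2\|\theta\|^2$, where $\lambda\ge n^{-2}$, and let $1\le\omega\le\sqrt n$. If $J(\theta)\le\omega\inf J$, then*
$$L(\theta)\le2\omega\lambda\bar\rho^{\,2}+\tilde O\bigl(\omega^{k/2}n^{3/2}\sqrt\kappa/N\bigr).$$

*Proof.* Part (a) is immediate. For (b), we have $\inf J\le J(\theta^\circ)\le\lambda\bar\rho^{\,2}$. Hence $\widehat L(\theta)\le\omega\lambda\bar\rho^{\,2}$ and $\|\theta\|^2\le2\omega\bar\rho^{\,2}\le n^2$. Apply Theorem 2(a). ∎

**Remark 4.** Part (a) bounds the grokking time by a radial first-passage time. This justifies one direction of the reduction in Luo et al. In the setting of Remark 1, with $n^{-2}\le\lambda\le n^{-1}$, part (b) shows that an optimizer may miss the optimal objective by a factor $n^{1/3}/\mathrm{polylog}(n)$ and still generalize.

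## 5 Validation

### 5.1 Families of Groups

Let $k=3$ and suppose that $\kappa=\tilde O(D)$. Put $N^*=n^{3/2}\sqrt D$. Theorems 1 and 3 give
$$\tilde\Omega(N/N^*)\le(\rho_M/\rho_G)^3\le\tilde O(1+N/N^*).$$
So $N^*$ is the sample size at which a polynomial gap opens. The entries below hold up to logarithmic factors.

| Group | $D$ and $\kappa$ | $\rho_G^3$ | $N^*$ |
|---|---|---|---|
| Abelian or symmetric | $1$ | $n$ | $n^{3/2}$ |
| $\mathrm{PSL}_2(q)$ | $n^{1/3}$ | $n^{7/6}$ | $n^{5/3}$ |
| Affine group of $\mathbb F_q$ | $n^{1/2}$ | $n^{5/4}$ | $n^{7/4}$ |
| Any monomial group | $D$ | $n\sqrt D$ | $n^{3/2}\sqrt D$ |

In a monomial group, every irreducible character is induced from a linear one, so $\kappa=D$. This covers nilpotent groups and the affine group, for which $D=q-1$. Point stabilizers give $\kappa\le j$ for $S_j$ and $\kappa\le q+1$ for $\mathrm{PSL}_2(q)$. The latter has $D\ge(q-1)/2$. The first row holds at every depth, with $\rho_G^k$ in place of $\rho_G^3$.

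**Discussions and Limitations.** We do not prove that Adam reaches the core, or that it visits the networks of Theorems 2(b) and 5. Generalizing networks also exist outside the core, so a trajectory may generalize before reaching it. The results are asymptotic and give no numerical prediction at $n=120$. Outside the cases above, the upper and lower bounds on $\rho_G$ need not match.

### 5.2 Comparison with the Literature

Theorem 1 gives a rigorous form of the norm-based accounts of Liu et al. (2023), Varma et al. (2023) and Luo et al. (2026). Truong et al. (2026) derive a delay law from a norm gap, and argue for a constant-factor gap in a transformer under a structural assumption.

The closest generalization theorem is that of Mohamadi et al. (2024). It concerns modular addition with two-layer quadratic networks of large $\ell_\infty$-normalized margin, and uses $\tilde O(n^{5/3})$ examples. Huang and Li (2025) obtain $\tilde O(n)$ for constant-width sine networks, while their width-independent bounds have order $n/\sqrt N$. Morwani et al. (2024) characterize maximum-margin quadratic networks on the full table. The bounds of Neyshabur et al. (2015) and Golowich et al. (2018) scale as the product of the layer norms divided by $\sqrt N$. Appendix A.4 shows that this ratio exceeds one for every network in $G$.

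Several of our tools have precedents. Balancing a low-rank parameter count against a norm bound appears in Ledent and Alves (2024). An $n^{3/2}$ rate for trace-norm matrix completion is due to Shamir and Shalev-Shwartz (2014). Our route from complexity bounds to uniform covers follows Srebro et al. (2010). Logits given by characters, and circuits built on cosets, were described by Chughtai et al. (2023) and Stander et al. (2024). Theorem 5 is a failure of uniform convergence in the spirit of Nagarajan and Kolter (2019).

## 6 Conclusions

With a token embedding and enough data, the shell–core picture holds on every finite group, and the gap between its radii is polynomial. The outer radius is set by the cost of recognizing the training set. The inner radius is controlled by the representations of the group. Without the embedding, or with $o(n^{3/2})$ examples, an explanation of grokking needs more information about the trajectory than the order of its norm.

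## References

- Anthony and Bartlett (1999). *Neural Network Learning: Theoretical Foundations.* Cambridge.
- Candès and Plan (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory.*
- Chughtai, Chan and Nanda (2023). A toy model of universality. *ICML.*
- Golowich, Rakhlin and Shamir (2018). Size-independent sample complexity of neural networks. *COLT.*
- Gowers (2008). Quasirandom groups. *Combin. Probab. Comput.*
- Huang and Li (2025). Provable benefits of sinusoidal activation for modular addition. arXiv:2511.23443.
- Isaacs (1976). *Character Theory of Finite Groups.* Academic Press.
- Ledent and Alves (2024). Generalization analysis of deep non-linear matrix completion. *ICML.*
- Liu, Michaud and Tegmark (2023). Omnigrok: Grokking beyond algorithmic data. *ICLR.*
- Luo, Gagné, Ngnawé, Ullah and Morrissey (2026). A stochastic–geometric theory of scaling laws in grokking. arXiv:2606.30388.
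- Mohamadi, Li, Wu and Sutherland (2024). Why do you grok? arXiv:2407.12332.
- Morwani, Edelman, Oncescu, Zhao and Kakade (2024). Feature emergence via margin maximization. arXiv:2311.07568.
- Nagarajan and Kolter (2019). Uniform convergence may be unable to explain generalization in deep learning. *NeurIPS.*
- Neyshabur, Tomioka and Srebro (2015). Norm-based capacity control in neural networks. *COLT.*
- Power, Burda, Edwards, Babuschkin and Misra (2022). Grokking. arXiv:2201.02177.
- Shamir and Shalev-Shwartz (2014). Matrix completion with the trace norm. *JMLR.*
- Srebro, Sridharan and Tewari (2010). Smoothness, low noise and fast rates. *NeurIPS.*
- Stander, Yu, Fan and Biderman (2024). Grokking group multiplication with cosets. *ICML.*
- Truong, Truong, Luu and Phan (2026). The norm-separation delay law of grokking. arXiv:2603.13331.
- Varma, Shah, Kenton, Kramár and Kumar (2023). Explaining grokking through circuit efficiency. arXiv:2309.02390.

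## A Appendix

Write $W_1=\mathrm{diag}(E,E')$ and identify $(a,b)$ with $x=(e_a,e_b)$, so that $h_1=W_1x$. For plain networks, $W_1=[U,U']$. Let $f^0$ be the output at $x=0$.

The *cost* of a network is $\prod_l\|W_l\|_F$. We use three elementary facts.

- A network without biases can be rescaled to have $\|\theta\|^2=k\cdot\mathrm{cost}^{2/k}$ and the same logits.
- Placing networks side by side adds their logits and their squared norms.
- A vector $y\in\mathbb R^d$ passes through extra layers as $(\sigma(y),\sigma(-y))$. Each such layer multiplies the cost by $O(\sqrt d)$.

### A.1 Proof: Covering a Ball of Networks

**Lemma 7 (Fixed Features).** *Let $\psi$ map $X\subseteq\Gamma^2$ into a Euclidean unit ball. Let $\mathcal F$ consist of the functions $(x,c)\mapsto F_c(\psi(x))-F_c(0)$, where $F$ is a ReLU network with $k-1$ weight matrices, cost at most $\Lambda$, and arbitrary widths and biases. Then $\mathcal F$ has a sup-norm $t$-cover of log-size at most $C(\Lambda/t)^2\log^2(n+\Lambda/t)$.*

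*Proof.* By homogeneity, assume that $\Lambda=1$ and that each matrix has Frobenius norm at most $1$. If $t\ge1$, the zero function is a cover. Suppose $t<1$.

Let $\bar h_l(x)$ be the activation of layer $l$ at $\psi(x)$ minus its activation at $0$, with $\bar h_0=\psi$. Then $\|\bar h_l\|\le1$. The coordinate of $\bar h_{l+1}$ with incoming weights $w$ equals $\|w\|z(x)$, where
$$z(x)=\sigma(\langle v,\bar h_l(x)\rangle+s)-\sigma(s),\qquad\|v\|\le1 .$$
Clipping $s$ to $[-1,1]$ does not change $z$. Also $|z|\le1$.

Fix points $(x_i,c_i)$, $i\le q$, and independent standard Gaussians $g_i$. Put $\mathcal G_l=\mathbb E\sup_F\|\sum_ig_i\bar h_l(x_i)\|$. Then $\mathcal G_0\le\sqrt q$, and Gaussian contraction gives
$$\mathcal G_{l+1}\le\mathbb E\sup_z\Bigl|\sum_ig_iz(x_i)\Bigr|\le2(\mathcal G_l+\sqrt q)+\sqrt q .$$
All these quantities are therefore at most $C\sqrt q$.

By Cauchy–Schwarz, $\mathcal F$ lies in the convex hull of the functions $y_cz(x)$, where $\|y\|\le1$ and $z$ comes from the last hidden layer. These satisfy
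$$|y_cz-y'_cz'|^2\le2|y_c-y'_c|^2+2|z-z'|^2 .$$
The Sudakov–Fernique inequality now gives
$$\mathbb E\sup_{f\in\mathcal F}\sum_ig_if(x_i,c_i)\le\sqrt2\,\Bigl(\mathbb E\Bigl\|\sum_ig_ie_{c_i}\Bigr\|+C\sqrt q\Bigr)\le C\sqrt q .$$
If the points are shattered with margin $t/4$, the left side is at least $(t/4)q\sqrt{2/\pi}$. So the fat-shattering dimension at scale $t/4$ is at most $C/t^2$.

A $[-1,1]$-valued class on $m$ points with this dimension equal to $q$ has a sup-norm $t$-cover of log-size $O((1+q)\log^2(2m/t))$ (Anthony and Bartlett, 1999, Theorem 12.8). Here $m\le n^3$. ∎

**Lemma 8 (Covering a Ball).** *Let $1\le\rho\le n$, $t\ge1/40$ and $\Xi=\rho^k\sqrt n/t$. There is a family $\mathcal C$ of pairs $(X,h)$, with $X\subseteq\Gamma^2$ and $h:X\to\mathbb R^\Gamma$, such that*
$$\log|\mathcal C|\le C\,\Xi\log^2n,\qquad|\Gamma^2\setminus X|\le\Xi .$$
*Every $\theta$ with $\|\theta\|\le\rho$ has a pair $(X,h)\in\mathcal C$ with $\|f_\theta-h\|_\infty\le t$ on $X$. The family does not depend on the labels.*

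*Proof.* By the polar decomposition, we may take $W_1$ to be a $2n\times2n$ matrix and absorb a partial isometry into $W_2$. This does not increase either norm. Put $r=\lfloor\Xi/n\rfloor$ and $\tau=\rho/\sqrt{r+1}$.

The $2n\times2n$ matrices of rank at most $r$ and Frobenius norm at most $\rho$ have a Frobenius $\tau$-net of size at most $(9\rho/\tau)^{(4n+1)r}$ (Candès and Plan, 2011, Lemma 3.1). Its log-size is at most $C\,\Xi\log n$. Truncating $W_1$ to rank $r$ changes it by at most $\tau$ in operator norm. Hence some $Q$ in the net satisfies $\|W_1-Q\|_{\rm op}\le2\tau$.

At most $r$ columns of $Q$ have norm greater than $\tau$. Let $X$ be the set of pairs that use none of these columns. Then $|\Gamma^2\setminus X|\le rn\le\Xi$. On $X$,
$$W_2W_1x=A\psi(x),\qquad\psi(x)=\tfrac13\,(Qx/\tau,\ x),\qquad A=3\,[\,\tau W_2,\ W_2(W_1-Q)\,].$$
We have $\|\psi\|\le1$ and $\|A\|_F\le7\tau\rho$. Both $X$ and $\psi$ depend only on $Q$.

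Thus $f_\theta-f^0$ belongs to the class of Lemma 7 with $\Lambda=7\rho^k/\sqrt{r+1}$. Since
$$(\Lambda/t)^2=\frac{49\,\Xi^2}{n(r+1)}\le49\,\Xi,$$
that class has a $t/2$-cover of log-size at most $C\,\Xi\log^2n$.

Finally, $\|f^0\|_1\le k\rho^k\sqrt n=k\Xi t$. Rounding $f^0$ toward zero to multiples of $t/2$ leaves at most $(2n+1)^{2k\Xi}$ possibilities. Combine the three choices. ∎

### A.2 Proof: Upper Bound on the Loss

*Proof of Theorem 2(a).* Let $P$ and $\widehat P$ be the uniform measures on $\Gamma^2$ and $S$. The Chernoff bound, which also holds without replacement, shows that a fixed set $B$ satisfies
$$P(B)\le\tfrac54\widehat P(B)+50v/N\tag{1}$$
except with probability $e^{-v}$.

Put $s_j=1.1^j/N$ and $t_j=\max(s_j,1)/40$. If two logit vectors differ by at most $t_j$ in sup norm, their losses satisfy $\ell'\ge\ell-2t_j$ and $\ell'\ge e^{-2t_j}\ell$. Use the first inequality when $s_j>1$ and the second otherwise. This gives
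$$\ell\ge s_i\ \Longrightarrow\ \ell'\ge s_{i-1}\qquad\text{for }i\in\{j-1,j\}.\tag{2}$$

Fix an integer $1\le\rho\le n$. On the ball of radius $\rho$, losses are at most $C\rho^k+\log n$. Consider the $O(\log n)$ indices $j\ge0$ for which $s_j$ is at most this value. For $(X,h)$ in the family of Lemma 8 at accuracy $t_j$, let $B$ be the set of $x\in X$ at which $h$ has loss at least $s_{j-1}$. If $(X,h)$ approximates $\theta$, then (2) gives
$$\{\ell_\theta\ge s_j\}\cap X\subseteq B\subseteq\{\ell_\theta\ge s_{j-2}\}.$$

Apply (1) with a union bound over $\rho$, $j$ and $(X,h)$, and note that $P(\Gamma^2\setminus X)\le\Xi/N$. With probability at least $1-1/n$, for all such $\rho$ and $j$ and all $\|\theta\|\le\rho$,
$$P(\ell_\theta\ge s_j)\le\tfrac54\widehat P(\ell_\theta\ge s_{j-2})+\frac CN\Bigl(\frac{\rho^k\sqrt n\log^2n}{s_j}+\log n\Bigr).$$
Multiply by $s_{j+1}-s_j=s_j/10$ and sum, using
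$$\ell\le s_0+\sum_{j\ge0}\frac{s_j}{10}\mathbf 1[\ell\ge s_j],\qquad\sum_{j\ge0}\frac{s_j}{10}\mathbf 1[\ell\ge s_{j-2}]\le1.1^3\ell .$$
Since $\frac54\cdot1.1^3<2$, the claim follows with $\rho=\max(1,\lceil\|\theta\|\rceil)$. ∎

*Proof of Remark 3.* Apply Lemma 8 with $t=1/20$ and $\Xi=n^2/(C'\log n)$. If $\theta\in G$, at least three quarters of the pairs have loss below $1/2$, and hence margin above $0.4$. If $\theta$ also lies in the ball, the table therefore agrees with $\arg\max h$ on at least half of all pairs, for some $(X,h)\in\mathcal C$. For a random table, this has probability at most $|\mathcal C|\,2^{n^2}n^{-n^2/2}$. That bound tends to zero when $C'$ is large. ∎

### A.3 Proof: A Small Generalizing Network

Put $\nu=\log_2n$.

**Lemma 9 (Separating Characters).** *There is a random pair $(H,\vartheta)$ with $[\Gamma:H]\vartheta(1)^{k-1}\le\kappa$ whose induced representation $R$ satisfies*
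$$\chi(g):=\mathbb E\,\frac{\operatorname{Re}\operatorname{tr}R(g)}{\dim R}\le1-\frac1{4\nu^2}\qquad\text{for all }g\ne1 .$$

*Proof.* Choose pairs one after another, each detecting the common kernel of the representations induced so far. After at most $\nu$ steps this kernel is trivial. Select one of the pairs uniformly, and apply to its character a uniform Galois automorphism of $\mathbb Q(e^{2\pi i/n})$.

Let $g\neq1$ have normal closure $K$. One of the chosen pairs $(H,\vartheta)$ detects $K$. Its representation $R$ is a sum of blocks indexed by the cosets of $H$. We claim that the $K$-fixed subspace has dimension at most $\frac12\dim R$.

If $K\not\subseteq H$, all $K$-orbits of blocks have size at least two. A fixed vector is determined by one block from each orbit, which proves the claim. If $K\subseteq H$, the $K$-fixed vectors of the representation affording $\vartheta$ form a proper $H$-invariant subspace. This subspace is zero, and normality gives the same conclusion in every block.

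At most $\nu$ conjugates of $g$ generate $K$. Therefore $R(g)-I$ has rank at least $\dim R/(2\nu)$. Each eigenvalue of $R(g)$ other than $1$ is a primitive $j$-th root of unity with $j\ge2$. Its Galois average is $\mu(j)/\varphi(j)\le1/2$. The gap is thus at least $\frac1\nu\cdot\frac1{2\nu}\cdot\frac12$. ∎

*Proof of Theorem 3(a).*

**An Unbiased Logit.** Draw $R$ from Lemma 9. Regard it as a real orthogonal representation with $q=[\Gamma:H]$ blocks of dimension $e=2\vartheta(1)$. Independently draw a uniform standard basis vector $\xi$, a vector $y\sim\mathcal N(0,I_{qe})$, and vectors $g_1,\dots,g_e\sim\mathcal N(0,I_e)$.

The vector $R(a)\xi$ is supported on one block $t(a)$, where it equals a unit vector $v(a)$. Define
$$Z(a,b,c)=\frac\pi{2e}\,\operatorname{sgn}\langle R(b)^\top\xi,y\rangle\sum_{j=1}^e\operatorname{sgn}\langle g_j,v(a)\rangle\,\bigl\langle g_j,(R(c)y)_{t(a)}\bigr\rangle .$$
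For a standard Gaussian $g$ and a unit vector $v$, we have $\mathbb E[\operatorname{sgn}\langle g,v\rangle\,g]=\sqrt{2/\pi}\,v$. Applying this to the $g_j$ and then to $y$ gives
$$\mathbb EZ=\mathbb E\langle R(c^{-1}a)\xi,R(b)^\top\xi\rangle=\chi(bc^{-1}a)=\chi(c^{-1}ab).$$

**Concentration.** Let $\mathbf G$ be the $e\times e$ matrix with rows $g_j$. Conditionally on everything except $y$, the variable $|Z|$ is the absolute value of a centered Gaussian. Its standard deviation is at most $\frac\pi2\|\mathbf G\|_{\rm op}/\sqrt e$, which is sub-Gaussian with an absolute constant. So $Z$ is sub-exponential with an absolute constant.

Let $\bar Z$ be the mean of $\lceil C\nu^5\rceil$ independent copies. By Bernstein's inequality, with probability at least $3/4$, it is within $1/(16\nu^2)$ of $\chi(c^{-1}ab)$ on all $n^3$ triples. The logits $24\nu^2(\log n)\bar Z$ then have margin at least $3\log n$ and size at most $C\log^3n$. Their loss is at most $n^{-2}$.

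**Expansion in Parities.** Label the blocks by distinct points of $\{\pm1\}^p$, where $p=\lceil\log_2q\rceil$. Extend $t\mapsto\langle g_j,(R(c)y)_t\rangle$ by zero to this cube, and expand it in parities. This gives
$$Z(a,b,c)=\sum_{i=1}^{m}w_i(c)\,\Pi_i(a,b),\qquad m\le2qe .$$
Each $\Pi_i$ is a product of at most $p+2$ signs from a list of $p+e+1$ signs. The list consists of the coordinates of $t(a)$, the signs of the $\langle g_j,v(a)\rangle$, and the sign of $\langle R(b)^\top\xi,y\rangle$. Each of these depends on one token.

Parseval's identity gives $\mathbb E\sum_{i,c}w_i(c)^2\le\pi^2n/4$. By Markov's inequality, with probability at least $3/4$ this sum is $\tilde O(n)$ in all copies at once. Fix copies for which both events hold.

**Realization.** Store the list of signs, together with the constant $1$, in the embedding. It has dimension $\tilde O(e)$ and norm $\tilde O(\sqrt{ne})$. Pass it through $k-3$ layers.

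If $J$ counts the negative signs among $s$ given signs, then $J$ is linear in the embedding. The product of these signs is
$$(-1)^J=\sigma(1)-2\sigma(J)+4\sum_{i=1}^{s-1}(-1)^{i+1}\sigma(J-i).$$
The last hidden matrix therefore has norm $\tilde O(\sqrt{qe})$, and the output matrix has norm $\tilde O(\sqrt n)$. One copy has cost
$$\tilde O\bigl(\sqrt{ne}\cdot e^{(k-3)/2}\cdot\sqrt{qe}\cdot\sqrt n\bigr)=\tilde O\bigl(n\sqrt{qe^{k-1}}\bigr)\le\tilde O(n\sqrt\kappa).$$
Rescale the $\tilde O(1)$ copies and place them side by side. ∎

### A.4 Proof: Lower Bounds on the Generalization Radius

*Proof of Theorem 3(b).* Let $K$ attain the maximum that defines $D$. For uniform $a,b\in\Gamma$ and $g\in K\setminus\{1\}$, put
$$\Delta=\mathbb E\,[f_{ab}(a,b)-f_{abg}(a,b)] .$$
Jensen's inequality gives $\log(1+e^{-\Delta})\le L\le1/8$. Hence $\Delta\ge2$.

**Every Depth.** Let $W_{k,c}$ be row $c$ of $W_k$. Then
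$$|f_c(x)-f_c^0|\le\|W_{k,c}\|\,\|W_1x\|\prod_{1<l<k}\|W_l\|_F .\tag{3}$$
Both $ab$ and $abg$ are uniform, so $f^0$ contributes nothing to $\Delta$. Cauchy–Schwarz gives $\Delta\le2\,\mathrm{cost}/n$. Therefore $\|\theta\|^k\ge\mathrm{cost}\ge n$.

**Depth Three.** Write $f_c=\sum_jw_j(c)\sigma(u_j(a)+v_j(b))+\beta_{3,c}$, with the hidden bias absorbed into $u_j$. Put $\tilde w(c)=w(c)-\mathbb E_{g\in K}w(cg)$. Then
$$\Delta=\frac{|K|}{|K|-1}\sum_j\mathbb E\bigl[\tilde w_j(ab)\,\sigma(u_j(a)+v_j(b))\bigr].$$

We use the mixing argument of Gowers (2008). For an irreducible $R$, let $\hat\phi(R)=\mathbb E_a\phi(a)R(a)$. The transform of $\tilde w$ equals $\hat w(R)$ when $R$ is nontrivial on $K$, and vanishes otherwise. For such $R$, Parseval's identity gives $\|\hat\phi(R)\|_{\rm op}\le\mathrm{sd}(\phi)/\sqrt D$, where $\mathrm{sd}$ is the standard deviation. Plancherel's formula and Cauchy–Schwarz then give
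$$|\mathbb E\,\phi(a)\phi'(b)\tilde w(ab)|\le D^{-1/2}\,\mathrm{sd}(\phi)\,\mathrm{sd}(\phi')\,(\mathbb Ew^2)^{1/2}.$$

Apply this inside the identity $\sigma(u+v)=\int\mathbf 1[u>t]\,\mathbf 1[v>-t]\,dt$. For an independent copy $u'$ of $u$,
$$\int\mathrm{Var}(\mathbf 1[u>t])\,dt=\tfrac12\mathbb E|u-u'|\le\mathrm{sd}(u)/\sqrt2 .$$
So the $j$-th term of the sum is at most $\frac12D^{-1/2}(\mathbb Ew_j^2)^{1/2}(\mathrm{Var}\,u_j+\mathrm{Var}\,v_j)^{1/2}$. Summing over $j$ yields
$$2\le\Delta\le\frac{\|W_3\|_F\|W_2W_1\|_F}{n\sqrt D}\le\frac{\|\theta\|^3}{n\sqrt D}.\qquad∎$$

### A.5 Proof: Small Induced Representations

Choose $j_0\ge8$ so that $2^j\le(j!/2)^{1/(2k)}$ for all $j\ge j_0$. Call the alternating groups $A_j$ with $j\ge j_0$ *large*. We use three standard facts.

1. There is $c_0=c_0(k)$ such that every finite simple group $T$ that is not large has a Sylow subgroup $P$ with $|T|\le|P|^{c_0}$. For cyclic groups this is trivial. For groups of Lie type it follows from the order formulas, in the defining characteristic. By the classification, only finitely many groups remain.

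2. Let $Y\trianglelefteq X$, and let $\vartheta$ be an $X$-invariant irreducible character of $Y$. As $\vartheta'$ ranges over the irreducible characters of $X$ above $\vartheta$, the squares of the ratios $\vartheta'(1)/\vartheta(1)$ sum to $[X:Y]$. These ratios are the degrees of the irreducible projective representations of $X/Y$ for one cohomology class (Isaacs, 1976, Chapters 6 and 11).

3. For $j\ge8$, every cohomology class of $A_j^r$ has an irreducible projective representation of degree at most $2^{jr}$. Indeed, by Schur's results the universal central extension is $(2.A_j)^r$. Take a constituent of a tensor product of trivial and basic spin representations.

*Proof of Theorem 4.* It suffices to detect each minimal normal subgroup $K$. Write the least value of $[\Gamma:H]\vartheta(1)^{k-1}$ among pairs detecting $K$ as $n/m$. We show that $m\ge n^\delta$.

**A Chain of Characters.** We construct subgroups $Y_i\trianglelefteq H_i$ and $H_i$-invariant irreducible characters $\vartheta_i$ of $Y_i$. Start from $H_0=\Gamma$ and $Y_0=1$. While $Y_i\neq H_i$, choose a minimal normal subgroup $X/Y_i\cong T^r$ of $H_i/Y_i$, where $T$ is simple. At the first step take $X=K$. There are two types of step.

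- *Type A: $T$ is not large.* Let $Y_{i+1}/Y_i$ be a Sylow subgroup of $X/Y_i$ supplied by Fact 1. Let $\vartheta_{i+1}$ be any irreducible character of $Y_{i+1}$ above $\vartheta_i$.
- *Type B: $T$ is large.* Let $Y_{i+1}=X$. By Facts 2 and 3, choose $\vartheta_{i+1}$ above $\vartheta_i$ with $\vartheta_{i+1}(1)/\vartheta_i(1)\le[X:Y_i]^{1/(2k)}$.

At the first step choose $\vartheta_1$ nontrivial. In type B, the character of degree $j-1$ of one factor $A_j$ serves. Let $H_{i+1}$ be the stabilizer of the pair $(Y_{i+1},\vartheta_{i+1})$ in $H_i$, and put $q_i=[Y_{i+1}:Y_i]>1$.

The subgroup $Y_{i+1}$ has at most $[X:Y_{i+1}]$ conjugates under $H_i$. By Fact 2, each has at most $q_i$ irreducible characters above $\vartheta_i$. Hence $[H_i:H_{i+1}]\le[X:Y_i]\le q_i^{c_0}$, and
$$[H_i:Y_i]\le q_i^{c_0+1}[H_{i+1}:Y_{i+1}].$$

The process ends at a pair $(Y,\vartheta)$. Let $A$ and $B$ be the products of the $q_i$ over the steps of each type. Then
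$$|Y|=AB,\qquad n\le(AB)^{c_0+1},\qquad\vartheta(1)\le A^{1/2}B^{1/(2k)} .$$
The restriction of $\vartheta$ to $Y_1\le K$ contains the nontrivial character $\vartheta_1$. So $(Y,\vartheta)$ detects $K$, and
$$m\ge|Y|/\vartheta(1)^{k-1}\ge B^{1/2}A^{-k}.\tag{4}$$

**A Large Solvable Subgroup.** For a finite group $F$, let $a(F)$ be the product of the orders of its abelian composition factors. Then $F$ has a solvable subgroup of order at least $a(F)$.

To see this, induct on $|F|$ and take a minimal normal subgroup $X$. If $X$ is abelian, lift a solvable subgroup from $F/X$. Otherwise, let $F'$ be the normalizer of a nontrivial Sylow subgroup of $X$. It is proper, and $F'X=F$ by the Frattini argument. Thus $a(F')\ge a(F/X)=a(F)$, and induction applies.

Since $a(Y)=A$, there is a solvable $F\le\Gamma$ with $|F|\ge A$. Let $p$ be a prime dividing $|K|$. Take a Sylow $p$-subgroup $P$ and a Hall $p'$-subgroup $Q$ of $F$. The pair $(Q,1)$ detects $K$, so $m\ge|Q|$.

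If $K\not\subseteq P$, the pair $(P,1)$ also detects $K$. Otherwise, take an irreducible character of $P$ that is nontrivial on $K$. Since $p$-groups are monomial, it is induced from a linear character of a subgroup of index at most $|P|^{1/2}$ in $P$. That linear character detects $K$. In both cases,
$$m\ge\max(|Q|,|P|^{1/2})\ge|F|^{1/3}\ge A^{1/3}.\tag{5}$$

By (4) and (5), $AB\le m^{6k+5}$. The theorem follows with $1/\delta=(6k+5)(c_0+1)$. ∎

### A.6 Proof: Detectors and the Lower Bound on the Loss

**Lemma 10 (Training-Set Detector).** *Let $A\subseteq\Gamma$, $0<\zeta<1$, $T>0$, and let $c_1\ne c_2$ be classes. Put*
$$N_A=|S\cap(A\times\Gamma)|,\qquad r=\lceil2N_A/(\zeta n)+16/\zeta^2\rceil .$$
*There is a function $g$ that vanishes on $S$ and satisfies $|g|\ge T$ on all but at most $\zeta|A|n$ pairs of $(A\times\Gamma)\setminus S$. The logits $g\cdot(e_{c_1}-e_{c_2})$ are computed without biases and with width $O(r)$. The cost is at most $CTr\sqrt n/\zeta$ with an embedding, and at most $CT\sqrt{rn}/\zeta$ for a plain network.*

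*Proof.* Draw independent uniform vectors $\phi_a\in\{\pm1\}^{2r}$ for $a\in A$, and put $\phi_a=0$ otherwise. At most $\zeta n/2$ tokens $b$ occur in more than $r$ training pairs $(a,b)$ with $a\in A$. For these, put $\psi_b=0$. For every other $b$, use a fixed rule to choose a vertex $\psi_b$ of the polytope
$$\{\psi\in[-1,1]^{2r}:\ \langle\phi_a,\psi\rangle=0\text{ whenever }a\in A,\ (a,b)\in S\}.$$
There are at most $r$ equations, so at least $r$ coordinates of $\psi_b$ equal $\pm1$.

Fix such a $b$, and fix $a\in A$ with $(a,b)\notin S$. Then $\phi_a$ is independent of $\psi_b$. After conditioning, $\langle\phi_a,\psi_b\rangle$ is a shifted sum of $r$ independent signs. Its atoms are spaced by $2$ and have mass at most $r^{-1/2}$. With $s=\zeta\sqrt r/4$,
$$\Pr\bigl(|\langle\phi_a,\psi_b\rangle|<s\bigr)\le(s+1)/\sqrt r\le\zeta/2 .$$
For some realization, $g(a,b)=(T/s)\langle\phi_a,\psi_b\rangle$ therefore has the stated properties.

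For $\phi\in\{0,\pm1\}$ and $|\psi|\le1$,
$$\phi\psi=\tfrac12\bigl(|\phi+\psi|-|\phi-\psi|\bigr).$$
So $g$ is a combination of $8r$ ReLU units, with a coefficient vector of norm $O(T/\zeta)$. With embeddings $\phi_a$ and $\psi_b$, the first two matrices have norms $O(\sqrt{rn})$ and $O(\sqrt r)$. A plain network merges them into one matrix of norm $O(\sqrt{rn})$. The scalar $g$ passes through any remaining layers at a constant factor. ∎

*Proof of Theorem 2(b).* Let $B=C\log^3n$ bound the logits of $\theta^\circ$. Take $\alpha\in[n/N,1]$ and $T\ge4B$. Let $A$ consist of the $\lceil\alpha n\rceil$ rows with the fewest training pairs. Then $N_A\le|A|N/n\le|A|n/2$.

Apply Lemma 10 with $\zeta=1/8$, so that $r\le C\alpha N/n$. Place the detector beside $\theta^\circ$. The resulting network is in $M$. The detector has cost at most $C\alpha TN/\sqrt n$, so the total norm is at most $\rho$ whenever $\alpha T\le z/C_1$, for a suitable constant $C_1$.

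At least $\frac38|A|n-2|A|\ge\alpha n^2/4$ pairs have $|g|\ge T$ and a label outside $\{c_1,c_2\}$. Each is misclassified, with loss at least $T-2B\ge T/2$.

For the loss bound, take $\alpha=n/N$ and $T=z/(C_1\alpha)$. This is allowed because $T=\rho^k/(C_1\sqrt n)\ge\sqrt n/C_1\ge4B$. For the error bound, take $T=4B$ and $\alpha=\min(1,z/(4C_1B))$. The same inequality shows that $\alpha\ge n/N$. ∎

### A.7 Proof: Memorizing Twins

*Proof of Theorem 5.* Put $\rho=\|\theta\|$ and $\xi=\zeta/4$. Call a class *light* if $\|W_{k,c}\|^2\le\rho^2/(\xi n)$. Call a pair *light* if $\|W_1x\|^2\le2\rho^2/(\xi n)$. By Markov's inequality, at most a fraction $\xi$ of the classes, and of the pairs, are not light. Inequality (3) holds for both types of network. On light classes and light pairs it gives
$$|f_c(x)-f_c^0|\le\sqrt2\,\rho^k/(\xi n).$$

Let $c_1,c_2$ be the two light classes with the largest values of $f^0$. Apply Lemma 10 with $A=\Gamma$, tolerance $\xi$, and $T=3\rho^k/(\xi n)$. Let $\theta'$ consist of $\theta$ and this detector side by side. The logits on $S$ are unchanged.

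Consider a light pair with a light label $y\notin\{c_1,c_2\}$. Under $\theta$, we have $f_y-f_{c_i}<T$ for both $i$. So $\theta'$ misclassifies the pair whenever $|g|\ge T$. Every label occurs exactly $n$ times. The held-out pairs not covered by this argument therefore number at most $(3\xi+2/n)n^2\le\zeta n^2$.

Finally, $r\le C_\zeta N/n$. The detector has cost at most $C_\zeta\,u\,\rho^k$ for both types of network. After rescaling, it adds at most $C_\zeta\,u^{2/k}\rho^2$ to the squared norm. ∎
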